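# On the Price of Weak Regularization in Off-Policy Policy Optimization with Density-Ratio Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of off-policy policy optimization with linear density-ratio correction depends on the weights $\lambda_w,\lambda_Q$ that regularize the inner players of the max-max-min objective. Let $v\ge 0$ bound the singular values of the normalized temporal-difference (TD) matrix from below. We show that, for small $\epsilon$, finding an $\epsilon$-stationary point takes
$$\tilde\Theta\Big(\frac{1}{(\lambda_w\lambda_Q+v^2)\,\epsilon^{3}}\Big)$$
queries to the policy class. The upper bound improves the $\lambda_w^{-3}\lambda_Q^{-6}\epsilon^{-3}$ guarantee of P-SREDA. The lower bound holds for every randomized algorithm, even one that knows the MDP, on instances with two actions, logarithmically many features, bounded scores and constant concentrability.

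## 1 INTRODUCTION

Marginalized importance sampling turns offline policy optimization into a game among a policy, a density ratio and a value function. Huang and Jiang (2022) gave finite-time guarantees for the doubly regularized form of this game, which maximizes $F(\theta):=\max_\zeta\min_\xi\mathcal L(\theta,\zeta,\xi)$ for
$$
\begin{aligned}
\mathcal L:={}&(1-\gamma)\mathbb E_{\nu_D}[Q_\xi(s_0,\pi_\theta)]+\mathbb E_{d^D}\big[w_\zeta(s,a)\big(r+\gamma Q_\xi(s',\pi_\theta)-Q_\xi(s,a)\big)\big]\\
&+\tfrac{\lambda_Q}{2}\mathbb E_{d^D}[Q_\xi^2]-\tfrac{\lambda_w}{2}\mathbb E_{d^D}[w_\zeta^2].
\end{aligned}\tag{1}
$$
Here $w_\zeta$ and $Q_\xi$ are linear and the policy class may be non-convex. They bound the regularization bias by $O(\lambda_w+\lambda_Q)$, and they reach an $\epsilon$-stationary point with $O(\epsilon^{-3})$ stochastic gradients using P-SREDA. They also observe that smaller weights reduce the bias at the expense of speed.

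Their analysis puts this expense at a factor $\lambda_w^{-3}\lambda_Q^{-6}$, but an upper bound cannot show that any slowdown is real. We ask what the true price of weak regularization is. It turns out to be governed by
$$\bar v:=\sqrt{\lambda_w\lambda_Q+v^2}.$$

**A Matching Lower Bound.** Our main result is that $\tilde\Omega(\bar v^{-2}\epsilon^{-3})$ queries are necessary. The hard instances are objectives of the form (1), built from an MDP, a dataset and a smooth policy class. The inner saddle point magnifies a statistical signal of size $\bar v\epsilon$ into a gradient of size $\epsilon$, and an algorithm must detect about $1/\epsilon$ independent signals.

**An Optimal Algorithm.** We attain this rate with an actor-critic method that tracks the coefficients of (1) recursively. Its main phase uses estimates that may be too coarse to determine $\nabla F$. A short final phase then reaches a true stationary point, by ascending if $\lambda_w\ge\lambda_Q$ and by descending otherwise.

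**The Trade-off.** The two weights affect the optimal rate only through their product, and only when the product exceeds $v^2$. With weights of order $\epsilon$, up to logarithms, the rate ranges from $\epsilon^{-3}$ for a well-conditioned TD matrix to $\epsilon^{-5}$ for a nearly singular one.

### 1.1 Related works

Objectives like (1) appear in Nachum et al. (2019) and Yang et al. (2020). Xu et al. (2021) obtain an $O(\epsilon^{-4})$ rate for a related one with fixed regularization. P-SREDA adapts SREDA (Luo et al., 2020). Its analysis needs $O(\kappa_\xi^3\epsilon'^{-3})$ gradients at accuracy $\epsilon'\asymp\epsilon/(\kappa_\zeta\kappa_\xi)$, where $\kappa_\zeta\propto1/\lambda_w$ and $\kappa_\xi\propto1/\lambda_Q$ (Huang and Jiang, 2022, Appendix D). This gives the factor quoted above.

Our algorithm uses the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018) for a map and its Jacobian, as in the compositional method of Zhang and Xiao (2019). Combined with our Property 2.2, a tuned analysis of that type gives $\max\{\lambda_w,\lambda_Q,\bar v\}^2\,\bar v^{-4}\epsilon^{-3}$. This agrees with our upper bound when $\lambda_w=\lambda_Q$, and is polynomially worse when one weight is much larger than $\bar v$.

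Huang and Jiang compare their exponent with the lower bound of Arjevani et al. (2023). That construction has an unbounded objective and sample gradients of order $1/\epsilon$, so it does not come from a policy class with bounded scores. Recent lower bounds cover individually smooth finite sums (Peng et al., 2026), nonconvex-strongly-concave games (Zhang et al., 2026; Zhou, 2026) and bilevel problems (Kwon et al., 2024; Pan and Yang, 2026). They concern general function classes and do not apply to the subclass (1).

We borrow the use of hard-to-guess random directions from Carmon et al. (2020) and smooth gating from Arjevani et al. Spreading a weak signal over many samples is in the spirit of Peng et al. Table 1 in the appendix compares the rates.

## 2 PRELIMINARY

### 2.1 Markov Decision Process and Oracle Model

We consider a finite MDP with discount $\gamma$ and rewards in $[0,1]$. The dataset gives an empirical distribution $d^D$ of tuples $(s,a,r,s')$ and an empirical initial distribution $\nu_D$. Let $w_\zeta=\phi_w^\top\zeta$ and $Q_\xi=\phi_Q^\top\xi$, with features in the unit ball of $\mathbb R^d$. Write $\phi_Q(s,\pi)=\sum_a\pi(a|s)\phi_Q(s,a)$. Then
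$$\mathcal L=u_\theta^\top\xi+\zeta^\top(b-M_\theta\xi)+\tfrac{\lambda_Q}{2}\xi^\top K_Q\xi-\tfrac{\lambda_w}{2}\zeta^\top K_w\zeta,\tag{2}$$
where $K_w,K_Q$ are the feature second-moment matrices under $d^D$, $b=\mathbb E_{d^D}[\phi_w r]$, and
$$u_\theta=(1-\gamma)\mathbb E_{\nu_D}[\phi_Q(s_0,\pi_\theta)],\qquad M_\theta=\mathbb E_{d^D}\big[\phi_w(s,a)\big(\phi_Q(s,a)-\gamma\phi_Q(s',\pi_\theta)\big)^\top\big].$$
As in Huang and Jiang (2022), $\theta$ is unconstrained and $F$ is the value at the unconstrained saddle point $(\zeta_\theta,\xi_\theta)$.

A **query** names a pair $(s,\theta)$ and returns $\pi_\theta(\cdot|s)$ and $\nabla_\theta\pi_\theta(\cdot|s)$. One stochastic gradient of (1) costs two queries. The dataset and the features are known, so $K_w$, $K_Q$ and $b$ cost none.

### 2.2 Assumptions

Throughout, $\lambda_w,\lambda_Q\in(0,1/2]$ and $v\in[0,1/2]$.

**Assumption A (Smooth policies).** The policy is twice differentiable in $\theta$, with $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2_\theta\log\pi_\theta(a|s)\|\le H$.

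**Assumption B (Feature matrices).** We have $K_w,K_Q\succeq v_0I$ for some $v_0>0$, and $\sigma_{\min}(K_w^{-1/2}M_\theta K_Q^{-1/2})\ge v$ for all $\theta$.

These correspond to Assumptions A and B of Huang and Jiang. We also allow $v=0$.

**Assumption C (Bounded critics).** For all $\theta$, $\zeta_\theta^\top K_w\zeta_\theta+\xi_\theta^\top K_Q\xi_\theta\le R^2$.

The constant $R$ plays the role of their radii $C_{\mathcal W},C_{\mathcal Q}$. We treat it as a problem constant and do not optimize the dependence on it.

### 2.3 Useful Properties

Here and in Section 3 we whiten the features, so that $K_w=K_Q=I$ and the features have norm at most $v_0^{-1/2}$. Put $z=(\zeta,\xi)$ and
$$\tau:=\max\{\lambda_w,\lambda_Q,\bar v\},\qquad \kappa:=\tau/\bar v^2\ge1,\qquad \varsigma:=\begin{cases}+1&\lambda_w\ge\lambda_Q,\\-1&\lambda_w<\lambda_Q.\end{cases}$$

For any coefficients $m=(u,M)$, let $z(m)$ and $h(m)$ be the saddle point and value of (2). Then $F(\theta)=h(m(\theta))$ with $m(\theta)=(u_\theta,M_\theta)$. A sample $\omega$, consisting of one initial state and one transition, gives unbiased estimates $m(\theta;\omega)$ of $m(\theta)$ and $A(\theta;\omega)$ of its Jacobian $A(\theta)$. We measure these objects in Frobenius norm.

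**Property 2.1 (One-sided curvature).** For all $\theta$ and $z$, with $\mathbf r=\nabla_z\mathcal L(\theta,z)$,
$$|F(\theta)-\mathcal L(\theta,z)|\le\kappa\|\mathbf r\|^2,\qquad \varsigma\big(F(\theta)-\mathcal L(\theta,z)\big)\le\frac{\|\mathbf r\|^2}{2\tau}.$$

**Property 2.2 (Smoothness).** There is $B\ge2$, polynomial in $G,H,R,1/v_0$, such that:

(a) $m(\cdot;\omega)$ and $A(\cdot;\omega)$ are bounded by $B$ and $B$-Lipschitz, and $|F|\le B$.

(b) If $\|m-m(\theta)\|\le1/(4\kappa)$ for some $\theta$, then $1+\|z(m)\|\le B$, $\|\nabla h(m)\|\le B$ and $\|\nabla^2h(m)\|\le\kappa B$.

Both are proved in Appendix B. In particular, $F$ is $2\kappa B^3$-smooth.

## 3 THE UPPER BOUND: A TRACKED LEAST-SQUARES ACTOR-CRITIC

Since $\nabla h(m)=(\xi,-\zeta\xi^\top)$ at $(\zeta,\xi)=z(m)$, the critic only has to solve one linear system. We use the convention $0/\|0\|=0$.

> **Algorithm 1: Epoch$(\theta_0,n,\ell,\mathrm{sgn})$**
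> 1. Average $m(\theta_0;\omega)$ and $A(\theta_0;\omega)$ over $n$ fresh samples to get $\hat m_0,\hat A_0$.
> 2. For $t=0,\dots,n-1$:
>    - Set $g_t=\hat A_t^\top\nabla h(\hat m_t)$ and $\theta_{t+1}=\theta_t+\mathrm{sgn}\cdot\frac{\ell}{n}\,g_t/\|g_t\|$.
>    - Draw $\omega_t$ and set $\hat m_{t+1}=\hat m_t+m(\theta_{t+1};\omega_t)-m(\theta_t;\omega_t)$. Update $\hat A_{t+1}$ in the same way.

> **Algorithm 2: Tracked Least-Squares Actor-Critic**
> 1. Set $\alpha=\epsilon/(4B^4)$, $K=\lceil2B/\alpha\rceil$, $\rho_1=\bar v\alpha/(8B)$ and $\rho_2=\alpha/(8\kappa B^2)$. Set $n_i=\lceil16B^2\rho_i^{-2}\log(5(K+1)/\delta)\rceil$.
> 2. Run $K$ consecutive epochs with $(n,\ell,\mathrm{sgn})=(n_1,1,+1)$. Let $\bar\theta$ be the iterate with the smallest $\|g_t\|$.
> 3. Run Epoch$(\bar\theta,n_2,\tau\alpha,\varsigma)$ and output its iterate $\hat\theta$ with the smallest $\|g_t\|$.

In Step 2 the gradient error can be of order $\kappa\rho_1$, which may be much larger than $\epsilon$. The next lemma shows that the epochs still make progress.

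**Lemma 3.1.** Let $\ell\le1$, $\rho\le1/(8\kappa B)$ and $n\ge16B^2\rho^{-2}\log(5/\delta')$. With probability at least $1-\delta'$, an epoch satisfies $\|\hat m_t-m(\theta_t)\|\le\rho$ and $\|\hat A_t-A(\theta_t)\|\le\rho$ for all $t$. If $\ell=1$ and $\mathrm{sgn}=+1$, on the same event it satisfies
$$F(\theta_n)-F(\theta_0)\ge\frac1n\sum_{t<n}\|g_t\|-5B\rho.$$

The point $\bar\theta$ need not be stationary for $F$. However, $F$ cannot move far in one of the two directions near $\bar\theta$, and Step 3 pushes in that direction.

**Lemma 3.2.** Suppose $\bar z=z(\bar m)$ for some $\bar m$ within $1/(4\kappa)$ of $m(\bar\theta)$. Suppose also that $\|\nabla_\theta\mathcal L(\bar\theta,\bar z)\|\le3\alpha$ and $\|\nabla_z\mathcal L(\bar\theta,\bar z)\|\le\bar v\alpha$. Then
$$\varsigma\big(F(\theta)-F(\bar\theta)\big)\le3B^4\tau\alpha^2\quad\text{whenever }\|\theta-\bar\theta\|\le\tau\alpha.$$

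**Theorem 3.3.** Under Assumptions A–C, let $\epsilon\le\bar v/\tau$. With probability at least $1-\delta$, Algorithm 2 returns $\hat\theta$ with $\|\nabla F(\hat\theta)\|\le\epsilon$. The number of queries is at most
$$\mathrm{poly}(B)\,\log\frac{2}{\epsilon\delta}\cdot\Big(\frac1{\bar v^2\epsilon^3}+\frac{\kappa^2}{\epsilon^2}\Big).$$

The first term dominates when $\epsilon\le\bar v^2/\tau^2$. For $\lambda_w=\lambda_Q$ this covers all $\epsilon\le1$. The proofs are in Appendix C.

## 4 THE LOWER BOUND

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Let $\lambda_w,\lambda_Q\in(0,0.01]$ and $v\in[0,0.01]$. Let $\epsilon\le c$ satisfy $\epsilon\log^{17}(1/\epsilon)\le c\bar v$. Then there are a two-action MDP with $\gamma=1/2$, a dataset, features and a finite family of policy classes such that:

1. Every member satisfies Assumptions A–C with $G,H\le C$, $R=1$, $d\le C\log(1/\epsilon)$ and $v_0\ge c/\log^2(1/\epsilon)$. It also satisfies the exploratory-data assumption of Huang and Jiang (2022) with coefficient $12$.
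2. Consider any randomized algorithm that makes at most
$$\frac{c}{(\lambda_w\lambda_Q+v^2)\,\epsilon^3\log^{25}(1/\epsilon)}$$
queries. On some member, its output satisfies $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability less than $1/10$.

We give the construction here and the proofs in Appendix D. Set
$$k=\lceil6\log_2(1/\epsilon)\rceil,\quad\alpha=k^7\epsilon,\quad T=\lfloor1/(k^4\alpha)\rfloor,\quad N=\sqrt{\lambda_w\lambda_Q+4\bar v^2},$$
$$\beta=\alpha N,\quad\eta=k^{-4},\quad r_0=N/k,\quad r_1=\eta r_0/12.$$
For small enough $c$, the hypotheses make $k$ larger than any given absolute constant and give $\alpha\le k^{-10}N$. Also $2\bar v\le N\le\sqrt5\,\bar v\le1$.

Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The policy parameter is $\theta=(x_1,\dots,x_T)$ with $x_i\in\mathbb R^{2k}$. Block $i$ has a hidden **key** $y_i\in\{\pm1\}^{2k}$.

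### 4.1 A Landscape with Hidden Exits

Let $\mathcal O=\{o\in\mathbb R^{2k}:\sin o_j=0\text{ for all }j\}$. For each $o\in\mathcal O$, fix a sign $\varsigma_o$ such that $I_o:=\{j:\cos o_j=\varsigma_o\}$ has at least $k$ elements. Write $x=o+w$, with $o$ a nearest point of $\mathcal O$. Define
$$\Psi(t)=\arcsin\frac{\cos t}{\sqrt{1+r_0^2}},\qquad\Gamma(t)=\int_0^t\big(1-\chi(t'/r_1)\big)\,dt',\qquad \operatorname*{smin}_{j\in I}t_j=-\frac{r_1}{k}\log\sum_{j\in I}e^{-kt_j/r_1},$$
$$f_y(x)=\sum_{j=1}^{2k}\Psi(x_j)+4k\,\varsigma_o\,\chi(2\|w\|)\,\Gamma\Big(\operatorname*{smin}_{j\in I_o}y_jw_j\Big).\tag{3}$$

The first term is a smoothed triangle wave whose critical points are $\mathcal O$. The second term adds a ridge through one orthant at each critical point. We say that $x$ **hits** $y$ if $\|w\|<1$ and $y_jw_j>0$ for all $j\in I_o$. If $x$ does not hit $y$, the ridge term and its gradient vanish at $x$. A fixed $x$ hits a uniformly random key with probability at most $2^{-k}$.

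**Lemma 4.2.**

(a) Suppose $\|w\|_\infty\ge r_0$, and either $\|w\|\le1/2$ or $x$ does not hit $y$. Then $\|\nabla f_y(x)\|\ge1/8$.

(b) If $\|w\|\le1/2$, then some $j\in I_o$ has $\varsigma_oy_j\,\partial_jf_y(x)\ge-\eta/4$.

By (b), a tilt of size $\eta$ toward the key removes the critical point at $o$. The inner saddle point will supply this tilt.

### 4.2 Amplification by the Inner Saddle Point

Let $q_i=\chi(4\,\mathrm{dist}(x_i,\mathcal O))$ and define the selectors
$$\psi_i(\theta)=\big(1-\chi(2q_i)\big)\,\chi\Big(16\sum_{l<i}q_l^2\Big).$$
They pick out the first block that is still close to $\mathcal O$.

Draw the keys independently and uniformly. Given the keys, draw independent bits $\omega_{ijl}\in\{\pm1\}$ with mean $\beta y_{ij}$, for $l\le n:=\lceil200\beta^{-2}\log(400kT)\rceil$. Let $\bar\omega_{ij}$ be their average over $l$. By Hoeffding's inequality, the event
$$\mathcal G:=\{|\bar\omega_{ij}-\beta y_{ij}|\le\beta/10\text{ for all }i,j\}$$
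has probability at least $0.99$. For $j=1,\dots,2k$, define
$$a_0=\tfrac1{16}-\alpha\sum_if_{y_i}(x_i),\qquad a_j=k^{-2}\sum_i\psi_i\sin x_{ij},\qquad e_j=k^{-2}\sum_i\psi_i\,\bar\omega_{ij}.$$

Assume $\lambda_Q\le\lambda_w$; Appendix D.5 handles the other case by symmetry. The inner variables are scalars $\zeta_0,\xi_0$ and vectors $\zeta_j,\xi_j\in\mathbb R^2$, so $d=4k+1$. With $u_*=N\lambda_Q/(N+2\bar v)$, let
$$
\begin{aligned}
\tilde{\mathcal L}={}&(\tfrac1{16}-\lambda_Q)\xi_0+\zeta_0\big(\tfrac1{16}+\lambda_w-a_0\xi_0\big)+\tfrac{\lambda_Q}2\|\xi\|^2-\tfrac{\lambda_w}2\|\zeta\|^2\\
&+\sum_{j=1}^{2k}\Big[e_j\zeta_0\xi_{j1}+u_*\xi_{j2}+N\zeta_{j1}-\zeta_j^\top\begin{pmatrix}a_j&-2\bar v\\2\bar v&a_j\end{pmatrix}\xi_j\Big].
\end{aligned}\tag{4}
$$
This has the form (2), with identity second moments and coefficients $(\tilde u,\tilde b,\tilde M_\theta)$. Let $\tilde F$ be its saddle value. The choice of $u_*$ makes the $j$-th block contribute exactly zero when $e_j=0$. Otherwise it contributes approximately $e_jNa_j/(a_j^2+N^2)$, whose slope at $a_j=0$ is $e_j/N$.

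**Lemma 4.3 (Realization).** There are an MDP, a dataset and features, independent of the keys and bits, and a policy class such that $\mathcal L=k^{-2}\tilde{\mathcal L}$. On $\mathcal G$ they satisfy part 1 of Theorem 4.1. The answer to a query at $\theta$ is determined by the values and gradients of the $f_{y_i}$ at $x_i$ and by at most one bit $\omega_{ijl}$. The index of that bit depends only on the query.

**Lemma 4.4 (Stationary points reveal all keys).** On $\mathcal G$, if $\|\nabla\tilde F(\theta)\|<\eta\alpha/8$, then $x_i$ hits $y_i$ for every $i$.

**Lemma 4.5 (Keys are expensive).** An algorithm making at most $T/(2\beta^2)$ queries outputs a point that hits every key with probability at most $0.02$.

## 5 THE TRADE-OFF BETWEEN BIAS AND SPEED

**Corollary 5.1.** Consider problems with $G,H,R\le C$ and $v_0\ge c/\log^2(1/\epsilon)$. In the parameter range of Theorem 4.1, and for $\epsilon\le\bar v^2/\tau^2$, the minimax query complexity is $\tilde\Theta\big((\lambda_w\lambda_Q+v^2)^{-1}\epsilon^{-3}\big)$.

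This follows from Theorems 3.3 and 4.1, since $B$ is polylogarithmic on this class. It has three consequences.

- **Equal weights are efficient.** The bias bound grows with $\lambda_w+\lambda_Q$, while the cost falls with $\lambda_w\lambda_Q$.
- **Weak regularization is free below $v$.** Once $\sqrt{\lambda_w\lambda_Q}\le v$, reducing equal weights further does not change the rate.
- **Above $v$ the slowdown is real.** For $\lambda_w=\lambda_Q=\epsilon\log^{18}(1/\epsilon)$ and $v\le\lambda_w$, the complexity is $\tilde\Theta(\epsilon^{-5})$. The P-SREDA guarantee at these weights is $\tilde O(\epsilon^{-12})$.

These statements concern stationarity of $F$, which is what the optimization analysis of (1) controls. The hard instances are misspecified. They do not exclude a faster route to a stationary point of the true return that bypasses (1).

## 6 Conclusion

We determined, up to logarithms, how the two regularization weights and the TD matrix control the cost of optimizing the density-ratio objective. Three questions remain open. (**i**) Is the term $\kappa^2\epsilon^{-2}$ needed for very unequal weights? (**ii**) Does the lower bound persist with a fixed number of features, or with well-specified classes and unknown transitions? (**iii**) What is the rate when $\epsilon$ is much larger than $\bar v$?

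## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- J. Huang, N. Jiang. On the convergence rate of off-policy policy optimization methods with density-ratio correction. *AISTATS*, 2022.
- J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.
- L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. *NeurIPS*, 2020.
- O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, D. Schuurmans. AlgaeDICE: Policy gradient from arbitrary experience. arXiv:1912.02074, 2019.
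- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- T. Xu, Z. Yang, Z. Wang, Y. Liang. Doubly robust off-policy actor-critic: Convergence and optimality. *ICML*, 2021.
- M. Yang, O. Nachum, B. Dai, L. Li, D. Schuurmans. Off-policy evaluation via the regularized Lagrangian. *NeurIPS*, 2020.
- J. Zhang, L. Xiao. A stochastic composite gradient method with incremental variance reduction. *NeurIPS*, 2019.
- S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
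- Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877, 2026.

---

**Table 1: Rates for objective (1) as $\epsilon\to0$, omitting logarithms and problem constants.**

| Result | Rate |
|---|---|
| O-SPIM (Huang and Jiang, 2022) | $\mathrm{poly}(1/\lambda_w,1/\lambda_Q)\,\epsilon^{-4}$ |
| P-SREDA (Huang and Jiang, 2022) | $\lambda_w^{-3}\lambda_Q^{-6}\epsilon^{-3}$ |
| Compositional variance reduction with Property 2.2 | $\tau^2\bar v^{-4}\epsilon^{-3}$ |
| Theorem 3.3 (upper bound) | $\bar v^{-2}\epsilon^{-3}$ |
| Theorem 4.1 (lower bound) | $\bar v^{-2}\epsilon^{-3}$ |

## A Useful Lemma

**Lemma A.1** (Pinelis, 1994, Theorem 3.5). Let $(X_t)$ be a martingale in a Euclidean space with $X_0=0$ and $\|X_t-X_{t-1}\|\le c_t$. Then
$$\Pr\big[\max_t\|X_t\|\ge\rho\big]\le2\exp\Big(-\frac{\rho^2}{2\sum_tc_t^2}\Big).$$

## B Proofs of the Properties

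**Proof of Property 2.1.** The Hessian of (2) in $z$ is
$$S(M)=\begin{pmatrix}-\lambda_wI&-M\\-M^\top&\lambda_QI\end{pmatrix}.$$
The singular value decomposition of $M_\theta$ splits $S(M_\theta)$ into $2\times2$ blocks, one for each singular value $\sigma\ge v$. Each block has eigenvalues
$$\tfrac{\lambda_Q-\lambda_w}{2}\pm\sqrt{\big(\tfrac{\lambda_Q+\lambda_w}{2}\big)^2+\sigma^2}.$$

The determinant of a block is $-(\lambda_w\lambda_Q+\sigma^2)$ and its norm is at most $\max\{\lambda_w,\lambda_Q\}+\sigma$. Hence
$$\|S(M_\theta)^{-1}\|\le\tau/\bar v^2+1/\bar v\le2\kappa.$$
The eigenvalue of sign $-\varsigma$ has magnitude at least $\max\{\lambda_w,\lambda_Q,\sqrt{\lambda_w\lambda_Q+\sigma^2}\}\ge\tau$. Hence $-\varsigma S(M_\theta)^{-1}\preceq\tau^{-1}I$.

Since $\mathcal L$ is quadratic in $z$, we have $F(\theta)=\mathcal L(\theta,z)-\frac12\mathbf r^\top S(M_\theta)^{-1}\mathbf r$. Both claims follow. ∎

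**Proof of Property 2.2.** Assumption A gives $\sum_a\|\nabla\pi_\theta(a|s)\|\le G$ and $\sum_a\|\nabla^2\pi_\theta(a|s)\|\le H+G^2$. Together with the feature bound, this yields the claims on $m(\cdot;\omega)$ and $A(\cdot;\omega)$. Moreover $|F|=\frac12|u_\theta^\top\xi_\theta+b^\top\zeta_\theta|\le Rv_0^{-1/2}$. This proves (a).

For (b), note that replacing the coefficients $m$ by $m'$ changes the $z$-gradient of (2) by at most
$$(1+\|z\|)\,\|m-m'\|.\tag{5}$$
If $\|m-m(\theta)\|\le1/(4\kappa)$, then $\|S(M)^{-1}\|\le4\kappa$. By (5), $\|z(m)\|\le2R+1$, and the derivative of $z(\cdot)$ at $m$ has norm at most $4\kappa(2R+2)$. The bounds now follow from $\nabla h(m)=(\xi,-\zeta\xi^\top)$. ∎

## C Missing Proofs for the Upper Bound

**Proof of Lemma 3.1.** Each of the errors $\hat m_t-m(\theta_t)$ and $\hat A_t-A(\theta_t)$ is a martingale with at most $2n$ increments, each of norm at most $2B/n$. By Lemma A.1, both stay below $\rho$ except with probability $4e^{-n\rho^2/(16B^2)}$.

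Now let $\ell=1$, $\mathrm{sgn}=+1$ and $\Delta_t=\theta_{t+1}-\theta_t$. Define
$$X_t=\big\langle\nabla h(\hat m_t),(A(\theta_t;\omega_t)-A(\theta_t))\Delta_t\big\rangle\,\mathbb 1\{\|\hat m_t-m(\theta_t)\|\le\rho\}.$$
These are martingale differences bounded by $2B^2/n$. By Azuma's inequality, $\sum_tX_t\ge-B\rho$ except with probability $e^{-n\rho^2/(8B^2)}$. The total failure probability is at most $\delta'$.

On the good event, the segment from $\hat m_t$ to $\hat m_{t+1}$ lies within $\rho+B/n\le1/(4\kappa)$ of $m(\theta_t)$. Taylor's theorem and Property 2.2 give
$$h(\hat m_{t+1})-h(\hat m_t)\ge\big\langle\nabla h(\hat m_t),A(\theta_t;\omega_t)\Delta_t\big\rangle-\frac{\kappa B^3}{n^2}\ge\frac{\|g_t\|-B\rho}{n}+X_t-\frac{\kappa B^3}{n^2}.$$
Sum over $t$. Then use $\kappa B^3/n\le B\rho$, and $|h(\hat m_t)-F(\theta_t)|\le B\rho$ at $t=0$ and $t=n$. ∎

**Proof of Lemma 3.2.** By (5), $\|\nabla_z\mathcal L(\theta,\bar z)\|\le\bar v\alpha+B^2\tau\alpha\le2B^2\tau\alpha$. Property 2.1 then gives
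$$\varsigma\big(F(\theta)-\mathcal L(\theta,\bar z)\big)\le2B^4\tau\alpha^2,\qquad|F(\bar\theta)-\mathcal L(\bar\theta,\bar z)|\le\kappa\bar v^2\alpha^2=\tau\alpha^2.$$
The gradient $\nabla_\theta\mathcal L(\cdot,\bar z)=A(\cdot)^\top\nabla h(\bar m)$ is $B^2$-Lipschitz. Therefore
$$|\mathcal L(\theta,\bar z)-\mathcal L(\bar\theta,\bar z)|\le3\tau\alpha^2+\tfrac12B^2\tau^2\alpha^2.$$
Add the three bounds, using $\tau\le1$ and $B\ge2$. ∎

**Proof of Theorem 3.3.** Since $\alpha\le\bar v/\tau\le1$, both $\rho_1$ and $\rho_2$ are at most $1/(8\kappa B)$. So Lemma 3.1 holds in all $K+1$ epochs with probability at least $1-\delta$. We work on this event.

*Step 2.* Summing over epochs and using $|F|\le B$, the average of $\|g_t\|$ is at most $2B/K+5B\rho_1\le2\alpha$. Let $\bar m$ be the estimate held at $\bar\theta$, and let $\bar z=z(\bar m)$. Then $\|\nabla_\theta\mathcal L(\bar\theta,\bar z)\|\le2\alpha+B\rho_1\le3\alpha$. By (5), $\|\nabla_z\mathcal L(\bar\theta,\bar z)\|\le B\rho_1\le\bar v\alpha$. Thus Lemma 3.2 applies.

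*Step 3.* Here $\|g_t-\nabla F(\theta_t)\|\le B\rho_2+\kappa B^2\rho_2\le\alpha$. Since $F$ is $2\kappa B^3$-smooth and $\kappa B^3/n_2\le\alpha$,
$$\varsigma\big(F(\theta_{t+1})-F(\theta_t)\big)\ge\frac{\tau\alpha}{n_2}\big(\|g_t\|-2\alpha\big).$$
The path has length at most $\tau\alpha$. Summing and applying Lemma 3.2 gives $\min_t\|g_t\|\le3B^4\alpha+2\alpha$. Hence $\|\nabla F(\hat\theta)\|\le3B^4\alpha+3\alpha\le\epsilon$.

The algorithm makes at most $6(Kn_1+n_2)$ queries, which gives the stated bound. ∎

## D Missing Proofs for the Lower Bound

In this appendix $O(\cdot)$ hides only absolute constants, and $k$ is sufficiently large.

### D.1 The Landscape and the Selectors

We have $\Psi'=-\sigma$, where $\sigma(t)=\sin t/\sqrt{\sin^2t+r_0^2}$. This function has the following properties:

- $|\sigma|\le1$ and $|\sigma'|\le1/r_0$.
- $\sigma(t)\le\max\{t,0\}/r_0$ for $|t|\le1/2$.
- $|\sigma(x_j)|=|\sigma(w_j)|\ge1/2$ whenever $|w_j|\ge r_0$, because $|\sin w_j|\ge0.63|w_j|$.

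The soft minimum lies in $[\min_jt_j-r_1,\min_jt_j]$. Its gradient $p$ is a probability vector that is largest at the smallest $t_j$, and its Hessian has norm at most $k/r_1$. The unit balls around points of $\mathcal O$ are disjoint. So $f_y$ is smooth, with
$$|f_y|\le8k,\qquad\|\nabla f_y\|=O(k),\qquad\|\nabla^2f_y\|=O(k^2/r_1)=O(k^7/N).\tag{6}$$

**Proof of Lemma 4.2.** Suppose $\|w\|\le1/2$, and put $t_j=y_jw_j$. For $j\in I_o$,
$$D_j:=\varsigma_oy_j\,\partial_jf_y(x)=4k\,\Gamma'(\operatorname{smin}t)\,p_j-\sigma(t_j).$$
Let $j_0$ minimize $t_j$ over $I_o$, so that $p_{j_0}\ge1/(2k)$. There are two cases.

- If $t_{j_0}\ge3r_1$, then $\Gamma'=1$ and $D_{j_0}\ge2-1=1$.
- Otherwise $\sigma(t_{j_0})\le3r_1/r_0=\eta/4$, so $D_{j_0}\ge-\eta/4$.

This proves (b).

For (a), pick $j_1$ with $|w_{j_1}|\ge r_0$. If $x$ does not hit $y$, then $|\partial_{j_1}f_y|\ge1/2$. Otherwise $x$ hits $y$ and $\|w\|\le1/2$. If $j_1\notin I_o$, again $|\partial_{j_1}f_y|\ge1/2$.

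In the remaining case $j_1\in I_o$ and $t_{j_1}\ge r_0$. Either $D_{j_0}\ge1$, or we are in the second case above, where $p_{j_0}\ge p_{j_1}$ gives
$$D_{j_0}-D_{j_1}\ge\sigma(t_{j_1})-\sigma(t_{j_0})\ge\tfrac12-\tfrac\eta4\ge\tfrac14.$$
Either way, some partial derivative has magnitude at least $1/8$. ∎

**The selectors.** The closed support of $\psi_i$ lies in $\{q_i\ge1/2,\ \sum_{l<i}q_l^2\le1/8\}$. These sets are disjoint for different $i$.

Each $q_l$ depends on one block and has first and second derivatives of norm $O(1)$. Hence $\sum_{l<i}q_l^2$ has a block-diagonal Hessian of norm $O(1)$, and its squared gradient norm is $O(\sum_{l<i}q_l^2)$. So every $\psi_i$ has first and second derivatives of norm $O(1)$.

On $\mathcal G$ it follows that, for $j\ge1$,
$$|a_0-\tfrac1{16}|\le8k^{-3},\qquad\|\nabla a_j\|=O(k^{-2}),\qquad|e_j|+\|\nabla e_j\|=O(k^{-2}\alpha N).\tag{7}$$

### D.2 The Saddle Point and the Proof of Lemma 4.4

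We work on $\mathcal G$. Put $\delta_j=e_j\zeta_0$. The identities $(N+2\bar v)u_*=N\lambda_Q$ and $\lambda_wu_*=N(N-2\bar v)$ show, by substitution, that the stationarity equations of block $j$ in (4) are solved by
$$\xi_j=\frac{(Na_j-\lambda_w\delta_j,\ -N^2)}{a_j^2+N^2},\qquad\zeta_j=\frac{(a_j\delta_j+Nu_*,\ 2\bar v\delta_j+a_ju_*)}{a_j^2+N^2}.\tag{8}$$
The same identities give
$$\Upsilon_j:=-\zeta_j^\top\xi_j=\frac{N\delta_j(N^2-a_j^2)+\lambda_w\delta_j^2a_j}{(a_j^2+N^2)^2}.\tag{9}$$

Let $H_1=\sum_je_jNa_j/(a_j^2+N^2)$ and $H_2=\lambda_w\sum_je_j^2/(a_j^2+N^2)\ge0$. The two remaining equations are
$$(\lambda_w+H_2)(\zeta_0-1)+a_0(\xi_0-1)=\tfrac1{16}-a_0+H_1-H_2,$$
$$a_0(\zeta_0-1)-\lambda_Q(\xi_0-1)=\tfrac1{16}-a_0.$$
The determinant has magnitude at least $a_0^2$, and by (7) the right-hand sides are $O(1/k)$. Thus $\zeta_0,\xi_0=1+O(1/k)$.

Consequently $|\delta_j|=O(k^{-2}\alpha N)\le N^2$. Also $u_*\le\lambda_Q\le\bar v\le N$, where we use $\lambda_Q\le\lambda_w$. Equations (8) and (9) now give
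$$\|\xi_j\|+\|\zeta_j\|=O(1),\qquad|\Upsilon_j|=O(k^{-2}\alpha).\tag{10}$$

By the envelope theorem,
$$\nabla\tilde F=\alpha\zeta_0\xi_0\big(\nabla f_{y_i}(x_i)\big)_{i\le T}+W,\qquad W=\sum_{j=1}^{2k}\big(\zeta_0\xi_{j1}\nabla e_j+\Upsilon_j\nabla a_j\big).\tag{11}$$
By (7) and (10), $\|W\|=O(\alpha/k)$.

**Proof of Lemma 4.4.** Suppose $\|\nabla\tilde F\|<\eta\alpha/8$. By (11), every block has $\|\nabla f_{y_i}(x_i)\|=O(1/k)<1/8$. By Lemma 4.2(a), each block is then of one of two types:

- It is *parked*: $\|w\|_\infty<r_0$, and therefore $\|w\|<1/4$.
- It has $\|w\|>1/2$ and hits its key.

Suppose some block is parked, and let $i$ be the first one, with $x_i=o+w$. Near $\theta$ we have $\psi_i\equiv1$, and all other selectors vanish. So $\nabla e_j=0$ and $a_j=k^{-2}\sin x_{ij}$, which gives $|a_j|\le k^{-3}N$.

By (9), $\Upsilon_j=(1+O(1/k))\,k^{-2}\bar\omega_{ij}/N$. For $j\in I_o$ we have $\cos x_{ij}=\varsigma_o\cos w_j$ and $y_{ij}\bar\omega_{ij}\ge0.9\alpha N$. Hence the $(i,j)$ coordinate of $W$ satisfies
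$$\varsigma_oy_{ij}W_{ij}=\varsigma_oy_{ij}\Upsilon_j\,k^{-2}\cos x_{ij}\ge0.8\,\eta\alpha.$$
Take the index $j$ given by Lemma 4.2(b). Then (11) yields
$$\varsigma_oy_{ij}\,\partial_{x_{ij}}\tilde F\ge\big(0.8-\zeta_0\xi_0/4\big)\eta\alpha\ge\eta\alpha/2,$$
a contradiction. So no block is parked, and every block hits its key. ∎

### D.3 Proof of Lemma 4.3

**Decomposing the matrix.** We write $\tilde M_\theta$ as a sum of $P=10k+2$ single-entry terms. Term $\iota$ has a position, a weight $c_\iota$, and the value $c_\iota\cdot\frac1n\sum_{l\le n}p_{\iota l}(\theta)$, as follows.

| Position | Weight $c_\iota$ | Signal $p_{\iota l}(\theta)$ |
|---|---|---|
| $(0,0)$ | $1/8$ | $1/2$ |
| $(0,0)$ | $k^{-2}$ | $-k^2\alpha\sum_if_{y_i}(x_i)$ |
| $(0,j1)$ | $2k^{-2}$ | $-\frac12\sum_i\psi_i\,\omega_{ijl}$ |
| $(j1,j1)$ and $(j2,j2)$ | $2k^{-2}$ | $\frac12\sum_i\psi_i\sin x_{ij}$ |
| $(j1,j2)$ and $(j2,j1)$ | $4\bar v$ | $-\frac12$ and $+\frac12$, respectively |

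The weights in any row or column sum to at most $1/4$.

Every signal has magnitude at most $1/2$ and first and second derivatives of norm $O(1)$. For the second row of the table, (6) bounds these three quantities by $8/k$, $O(k\sqrt\alpha)$ and $O(k^9\alpha/N)$. For the third and fourth rows, the bounds follow from the properties of the selectors.

**The MDP and the data.** Let $\gamma=1/2$ and $v_0=k^{-2}$, and let the actions be $\pm$. The states form six groups:

- an initial state $s_0$;
- an absorbing state $s_\infty$;
- *sources* $(\iota,l)$;
- *targets* $(\iota,l)'$;
- two groups of $d$ padding states each.

Each source moves to its target, and every other state moves to $s_\infty$. The dataset gives mass $1/6$ to each group, uniformly over its states and actions. We take $\nu_D$ to be the point mass at $s_0$.

At target $(\iota,l)'$ the policy is $\pi_\theta(\pm)=(1\pm p_{\iota l}(\theta))/2$. It is uniform elsewhere. So Assumption A holds with $G,H=O(1)$. Since the selectors have disjoint closed supports, each query involves at most one bit, with an index determined by the query.

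**The features.** Unspecified features and rewards are zero. Let $\mathbf e_{\rm row}$ and $\mathbf e_{\rm col}$ be the basis vectors for the position of term $\iota$. Set
$$\phi_w\big((\iota,l),\pm\big)=\sqrt{12Pv_0c_\iota}\,\mathbf e_{\rm row},\qquad\phi_Q\big((\iota,l)',\pm\big)=\mp\sqrt{12Pv_0c_\iota}\,\mathbf e_{\rm col},\qquad\phi_Q(s_0,\pm)=2v_0\tilde u.$$
Direct computation gives $M_\theta=v_0\tilde M_\theta$ and $u_\theta=v_0\tilde u$.

These states contribute to $K_w$ a diagonal matrix $K_w'\preceq\frac{v_0}2I$. They contribute to $K_Q$ a matrix $K_Q'\preceq\big(\frac{v_0}2+O(v_0^2k)\big)I\preceq v_0I$.

On the first padding group, let the $\phi_Q$ features be the columns of $\sqrt{6d}\,(v_0I-K'_Q)^{1/2}$. On the $i$-th state of the second padding group, let
$$\phi_w=\pm\sqrt{6d\,\big(v_0-(K_w')_{ii}\big)}\;\mathbf e_i,$$
with the sign of $\tilde b_i$, and give reward $6dv_0|\tilde b_i|/\|\phi_w\|$. All feature norms and rewards are $O(k^{-1/2})\le1$.

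The padding does not affect $M_\theta$. It makes $K_w=K_Q=v_0I$ and $b=v_0\tilde b$. Therefore $\mathcal L=v_0\tilde{\mathcal L}$.

**The remaining assumptions.** Apart from the entries $-e_j$, the matrix $\tilde M_\theta$ is block diagonal with singular values at least $2\bar v$. On $\mathcal G$ the vector $(e_j)_j$ has norm at most $\bar v$, by (7). Hence $\sigma_{\min}(\tilde M_\theta)\ge\bar v\ge v$, which is Assumption B.

By (10), $v_0\|z\|^2=O(1/k)\le1$, which is Assumption C.

The exploratory-data assumption requires the normalized discounted occupancy of every policy to be at most a constant times the data distribution. This must hold when the process starts from the initial distribution and when it starts from the data distribution. In both cases, each state other than $s_0$ and $s_\infty$ has occupancy at most its data mass. The state-action pairs at $s_0$ and $s_\infty$ have data mass $1/12$. So the constant $12$ suffices. ∎

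### D.4 Proof of Lemma 4.5

Let $n_q\le T/(2\beta^2)\le\epsilon^{-5}$ bound the number of queries, and regard the output as one more queried point. We reveal to the algorithm any bit that its query involves.

Fix a block $i$. Condition on the algorithm's random seed and on the keys and bits of all other blocks. Let $n_0=\lfloor\beta^{-2}\rfloor$.

Consider a simulated run in which the ridge term of block $i$ is deleted from (3). Stop the simulation if it requests more than $n_0$ distinct bits of block $i$. Its queried points are functions of the bits it has read. Let $\mathcal E_i$ be the event that the $i$-th block of one of these points hits $y_i$.

Let $\mathbb P_0$ be the law under which the bits of block $i$ are fair and independent of $y_i$. A union bound gives
$$\mathbb P_0(\mathcal E_i)\le(n_q+1)2^{-k}\le2\epsilon.$$
The likelihood ratio of the true law of $y_i$ and the bits read, relative to $\mathbb P_0$, is a product of at most $n_0$ factors $1+\beta y_{ij}\omega_{ijl}$. Its second moment under $\mathbb P_0$ is at most $(1+\beta^2)^{n_0}\le e$. By Cauchy–Schwarz,
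$$\mathbb P(\mathcal E_i)\le\sqrt{2e\epsilon}\le0.01.$$

The real and simulated runs agree until the first hit of $y_i$, unless the simulation has stopped earlier. So if the real output hits $y_i$, then either $\mathcal E_i$ occurs or the real run reads more than $n_0$ bits of block $i$.

Each query reads at most one bit. The second alternative therefore holds for at most $n_q/(n_0+1)\le T/2$ blocks. Hitting every key thus requires at least $T/2$ of the events $\mathcal E_i$. By Markov's inequality, this has probability at most $0.02$. ∎

### D.5 Proof of Theorem 4.1

First let $\lambda_Q\le\lambda_w$. Take the family of policy classes given by the outcomes in $\mathcal G$. Lemma 4.3 gives part 1.

If $\|\nabla F(\hat\theta)\|\le\epsilon$, then $\|\nabla\tilde F(\hat\theta)\|\le k^2\epsilon=\eta\alpha/k<\eta\alpha/8$. By Lemma 4.4, $\hat\theta$ then hits every key. By Lemma 4.5, an algorithm with at most $T/(2\beta^2)$ queries succeeds with probability at most $0.02/0.99$, conditionally on $\mathcal G$. So its success probability is below $1/10$ on some fixed member. Finally,
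$$\frac{T}{2\beta^2}\ge\frac1{4k^4\alpha^3N^2}\ge\frac1{20\,k^{25}\,\bar v^2\epsilon^3}.$$

If $\lambda_Q>\lambda_w$, build (4) with the two weights exchanged, and replace $(\tilde u,\tilde b,\tilde M_\theta)$ by $(-\tilde b,\tilde u,\tilde M_\theta^\top)$. With the original weights, the substitution $(\zeta,\xi)\mapsto(-\xi,\zeta)$ turns the new objective into $-\tilde{\mathcal L}$. Its saddle value is therefore $-\tilde F$, and the saddle-point norms and singular values are unchanged. The realization in Appendix D.3 applies equally to the transposed matrix and allows either sign in $\tilde b$. Since $\tilde F$ and $-\tilde F$ have the same gradient norms, the same bound follows. ∎
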